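# A Kernel SVM That Selects All and Only the Relevant Variables in the Sample Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a set of input variables irrelevant if it is independent of the target and the other inputs taken together, and call a variable relevant if it lies in no such set. Hardin, Tsamardinos and Aliferis (2004) showed that in the sample limit a linear Support Vector Machine (SVM) discards the irrelevant variables but may discard relevant ones too. They asked whether a kernel can help.

We show that no fixed continuous kernel can: an SVM that always discards the irrelevant variables must be additive, and so is blind to exclusive OR. We then give an explicit kernel, rescaled according to the input distribution, for which the sample limit SVM depends on a variable *if and only if* that variable is relevant. This holds for every distribution with inputs in $[0,1]^N$, for the $p$-norm soft margin with any $p>1$ and any regularization constant, and for the hard margin whenever it is feasible. For $p=1$ no kernel has this property.

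For $p=2$ we give a distribution-free finite sample threshold that recovers the relevant variables consistently. We also show that they form the smallest selection that contains the strongly relevant variables, is stable under weak convergence, and is unchanged by monotone recoding of the inputs.

## 1. Introduction

A common way to select features is to train an SVM and remove the variables on which the classifier barely depends (Guyon et al., 2002). Hardin et al. (2004) asked when this returns all and only the relevant variables. There are two questions:

*(a) Is every variable that the SVM ignores irrelevant?*

*(b) Is every irrelevant variable ignored by the SVM?*

For linear SVMs in the sample limit, they proved that the answer to (b) is yes. The answer to (a) is no, as exclusive OR shows. They also observed that redundant variables can receive non-zero weight, and they left open what a more powerful kernel could achieve.

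In this paper we settle (a) and (b) for kernel SVMs. With a fixed continuous kernel the two answers can never both be yes (Theorem 1). Our main result is that both are yes for a kernel that is rescaled using the unlabeled inputs, provided the margin is hard or has exponent $p>1$ (Theorems 2 and 4). The method solves one convex SVM problem, with no sparsity penalty and no search over subsets. The inputs must be bounded, but they need not have a density or be faithful to a Bayesian Network.

The construction has two parts. A doubly stochastic rescaling gives (b). It does not give (a), which still fails for the rescaled Gaussian kernel. For (a) we multiply the Gaussian by a periodic factor. We show that the SVM can then ignore a variable only if a certain multilinear polynomial factors, and that the factorization is exactly a statement of independence.

Earlier results on nonlinear machines are of a different kind. Ancona and Stramaglia (2006) studied which hypothesis spaces make the least squares risk minimizer invariant to independent variables. Their question concerns the space, whereas for an SVM the obstacle is the norm. Statnikov et al. (2006) documented failures of SVM weights as indicators of causal relevance. Nilsson et al. (2007) gave consistent algorithms for finding all relevant variables in restricted classes of distributions. Dasgupta et al. (2019) proved consistency of an elimination method that retrains the machine on subsets and compares regularized risks.

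The closest exact result that we know is due to Ruan et al. (2025), who learn one scale parameter per variable in kernel ridge regression. Global minimizers of their non-convex objective recover the predictive variables if the regularization is small and those variables are independent of all the others. Their guarantee that stationary points discard noise assumes Gaussian noise. Our characterization is for a convex problem, holds at every level of regularization, and allows arbitrary dependence among the inputs.

All proofs are in Appendix A.

## 2. Preliminaries: Classification Using Kernel SVMs

Let $\Omega=[0,1]^N$ and let $(\mathbf X,Y)$ have a Borel distribution $P$ on $\Omega\times\{-1,1\}$, with $0<P(Y=1)<1$. Let $Q$ be the law of $\mathbf X$ and let $\eta(\mathbf x)=P(Y=1\mid \mathbf X=\mathbf x)$. We write $\mathbf x^I$ for the coordinates of $\mathbf x$ indexed by $I$.

Following Hardin et al. (2004), a set $I$ is *irrelevant* if $\mathbf X^I$ is independent of $(\mathbf X^{I^c},Y)$. If $I$ and $I'$ are irrelevant, then $\mathbf X^I$, $\mathbf X^{I'\setminus I}$ and $(\mathbf X^{(I\cup I')^c},Y)$ are mutually independent. Hence there is a largest irrelevant set. Its complement $R(P)$ is the set of *relevant* variables. Geiger and Heckerman (1993) call these the variables coupled to $Y$.

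The set $R(P)$ contains all variables that are weakly or strongly relevant in the sense of Kohavi and John (1997). In faithful distributions it contains no others (Hardin et al., 2004, Lemmas 3 and 4).

A function $f$ on $\Omega$ *uses* variable $i$ if it takes different values at two points of $\Omega$ that differ only in coordinate $i$. Let $U(f)$ be the set of variables that $f$ uses. For a linear function this is the support of the weight vector.

### 2.1. Sample limit SVMs

Let $G$ be a continuous positive semidefinite kernel on $\Omega$, with reproducing kernel Hilbert space $H_G$. Decision functions have the form $f=h+b$, with $h\in H_G$ and $b\in\mathbf R$.

**L.1. Sample limit hard-margin SVM**

Minimize $\|h\|^2$ subject to $Yf(\mathbf X)\ge1$ almost surely.

**L.2. Sample limit soft-margin SVM** ($C>0$, $p\ge1$)

Minimize $\|h\|^2+C\,E\big([1-Yf(\mathbf X)]_+^p\big)$.

For a finite signed measure $\lambda$, write $G\lambda=\int G(\cdot,\mathbf x)\,d\lambda(\mathbf x)$. The following facts are standard in substance (Steinwart & Christmann, 2008).

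**Lemma 1.** *(a) Problem L.2 has a minimizer, and so does L.1 if it is feasible. In both cases $h$ is unique, and $h=G\lambda$ for a finite signed measure $\lambda$.*

*(b) For $p>1$, a function $f=h+b$ solves L.2 if and only if*
$$h=\tfrac{Cp}{2}\,G(\rho Q)\quad\text{and}\quad\int\rho\,dQ=0,\qquad\text{where }\ \rho=\eta[1-f]_+^{p-1}-(1-\eta)[1+f]_+^{p-1}.\tag{1}$$

*(c) For fixed $G$, $C$ and $p$, if $P_n\to P$ weakly, then the solutions of L.2 satisfy $\|h_n-h\|\to0$.*

### 2.2. The balanced SVM

Fix $\gamma>0$ and put
$$k(t)=\exp\big(-\gamma(t^2+1-\cos t)\big),\qquad K(\mathbf x,\mathbf z)=\prod_{i=1}^Nk(x^i-z^i).\tag{2}$$
The function $k$ is a Gaussian times a periodic kernel, a product familiar from Gaussian process modeling (Rasmussen & Williams, 2006). On $\Omega\times\Omega$ we have $\kappa\le K\le1$, where $\kappa=e^{-2\gamma N}$.

**Lemma 2.** *For each probability measure $Q$ on $\Omega$ there is a unique positive continuous function $u$ with $u\cdot K(uQ)=1$. It satisfies $\kappa^{1/2}\le u\le\kappa^{-1}$. If $u'$ corresponds to another probability measure $Q'$, then*
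$$\|\log u'-\log u\|_\infty\le\frac2\kappa\,\big\|\log K(uQ')-\log K(uQ)\big\|_\infty.\tag{3}$$

The *balanced kernel* is
$$K_Q(\mathbf x,\mathbf z)=u(\mathbf x)K(\mathbf x,\mathbf z)u(\mathbf z).$$
It satisfies $\int K_Q(\mathbf x,\mathbf z)\,dQ(\mathbf z)=1$ for all $\mathbf x$. The *balanced SVM* is L.1 or L.2 with $G=K_Q$.

This rescaling is classical (Knopp & Sinkhorn, 1968), as is its analysis by contraction (Franklin & Lorenz, 1989). Estimates like (3) appear in Luise et al. (2019). The rescaling has been used to denoise affinity matrices (Landa et al., 2021), and the Hilbert space of the rescaled kernel arises in entropic optimal transport (Lavenant et al., 2024).

Put $\mu=uQ$, so that $u=1/K\mu$. By Lemma 1, the decision function of the balanced SVM is a ratio
$$f=\frac{K\nu}{K\mu},\qquad \nu=b\mu+u\lambda.\tag{4}$$
In particular, $f$ is real analytic on $\mathbf R^N$. As in Rosasco et al. (2013), we measure the use of a variable by a partial derivative. For a reference point $\boldsymbol\xi\in\Omega$, define the *weight vector*
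$$\boldsymbol\omega=\nabla f(\boldsymbol\xi).$$
For a linear SVM this would be the usual weight vector. A non-zero analytic function vanishes only on a Lebesgue null set, so
$$\{i:\omega^i\ne0\}=U(f)\quad\text{for almost every }\boldsymbol\xi.\tag{5}$$
Thus $\boldsymbol\xi$ may be drawn uniformly from $\Omega$.

## 3. Treatment of Irrelevant Variables by Kernel SVMs

In this section we show that a fixed kernel cannot both model interactions and always ignore irrelevant variables. We then show that balancing removes this obstacle, and we bound the weights for finite samples.

A function is *additive* if it has the form $\sum_i h_i(x^i)$.

**Theorem 1.** *Let $N\ge2$ and let $G$ be a continuous positive semidefinite kernel on $\Omega$ that does not depend on $P$. Suppose one of the following holds.*

*(a) For some $C>0$ and $p\ge1$, and every $P$ supported on at most four points, the soft-margin output $f(\mathbf X)$ is almost surely a function of $\mathbf X^{R(P)}$.*

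*(b) The hard-margin solution satisfies $U(f)\subseteq R(P)$ whenever L.1 is feasible.*

*Then every function in $H_G$ is additive. Consequently, let $Y$ be the exclusive OR of independent fair bits $X^1$ and $X^2$, with any other inputs constant. Then L.1 is infeasible and the solution of L.2 uses no variable.*

So every fixed continuous kernel that can represent an interaction uses pure noise on some four-point distribution, for each $C$ and $p$. This includes the Gaussian kernel and the polynomial kernels of degree at least two. The balanced kernel escapes Theorem 1 because it depends on $Q$.

**Theorem 2.** *Let $f$ be the balanced SVM for any $P$ and $\gamma>0$, with either a feasible hard margin or a soft margin with $C>0$ and $p\ge1$. Then $U(f)\subseteq R(P)$. Moreover, $h$ equals the solution of the balanced SVM, with the same parameters, for $(\mathbf X^{R(P)},Y)$ alone.*

The reason is that averaging over the irrelevant variables becomes an orthogonal projection. Spline ANOVA spaces have this property for a product measure chosen in advance (Wahba, 1990). Balancing provides it for whichever independent blocks $Q$ has, without finding them.

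Now take $p=2$. Given $m$ independent samples, let $f_m$ be the balanced SVM for their empirical distribution, and let $\mathbf w_m=\nabla f_m(\boldsymbol\xi)$. Computing $\mathbf w_m$ takes one matrix scaling and one convex quadratic program.

**Theorem 3.** *Let $p=2$ and $\gamma N\le\Gamma$. There is a constant $B$, depending only on $C$ and $\Gamma$, such that for all $P$, $\boldsymbol\xi\in\Omega$, $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\max_i|w_m^i-\omega^i|\le\tau_m:=B\gamma\sqrt{\frac{\log(2N/\delta)}{m}}.\tag{6}$$
*On this event, $|w_m^i|\le\tau_m$ for every irrelevant variable $i$.*

The finite sample bound of Hardin et al. (2004, Corollary 1) involves the unknown limiting margin. The threshold $\tau_m$ does not depend on $P$.

## 4. Treatment of Relevant Variables by the Balanced SVM

In this section we prove the converse of Theorem 2, which is our main result.

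**Theorem 4.** *Let $f$ be the balanced SVM with base kernel (2), for any $P$ and any $\gamma>0$.*

*(a) With a feasible hard margin, or with a soft margin and any $C>0$ and $p>1$,*
$$U(f)=R(P).$$
*Hence, for almost every $\boldsymbol\xi$, the weight $\omega^i$ is zero if and only if variable $i$ is irrelevant.*

*(b) With a soft margin and $p=1$, the vector $\mathbf X^{U(f)}$ is independent of the remaining inputs. Hence, if $\mathbf X^{R(P)}$ does not split into two independent non-empty groups, then either $f$ is constant or $U(f)=R(P)$.*

Part (a) has no exceptional distributions and no exceptional values of $C$ or $\gamma$. Its proof rests on two lemmas. The first strengthens universality: the translates of $k$ determine quadratic forms, as well as linear ones. Write $k_x(s)=k(x-s)$.

**Lemma 3.** *Every symmetric continuous function on $[0,1]^2$ is a uniform limit of linear combinations of the functions $k_x(s)k_x(t)$, $x\in[0,1]$. In particular, the functions $k_x$ span a dense subspace of $C[0,1]$.*

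For the second lemma, let $\mu$ be a non-zero finite positive measure on $\Omega$ and let $\nu$ be a finite signed measure. For a list $g=(g_1,\dots,g_N)$ of bounded measurable functions on $[0,1]$, put
$$M(g)=\int\prod_jg_j(x^j)\,d\mu,\qquad A(g)=\int\prod_jg_j(x^j)\,d\nu.$$
If $g'$ is obtained from $g$ by replacing $g_i$ with $g_i'$, put
$$\Delta_i=A(g)M(g')-A(g')M(g).$$
This expression is linear in each of $g_i$ and $g_i'$, and quadratic in each other $g_j$.

**Lemma 4.** *Let $J$ be the set of $i$ for which $\Delta_i$ vanishes for all continuous arguments, and let $V=J^c$. There is a probability measure $\pi$ on $[0,1]^J$ such that*
$$\mu=\mu_V\otimes\pi,\qquad\nu=\nu_V\otimes\pi,$$
*where $\mu_V$ and $\nu_V$ are the marginals on the coordinates in $V$.*

Lemma 4 adapts to measures the fact that the factors of a multilinear polynomial involve disjoint variables. Shpilka and Volkovich (2010) use expressions like $\Delta_i$ to find such factors.

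Two examples show that the hypotheses of Theorem 4(a) are needed.

*The case $p=1$ must be excluded, whatever the kernel.* If $\eta>1/2$ everywhere, the constant $f=1$ minimizes the hinge risk at no cost in norm. So $h=0$, although $\eta$ may depend on every variable.

*The cosine term cannot be dropped.* Let $N=2$ and $p=2$, and take $K(\mathbf x,\mathbf z)=e^{-\gamma|\mathbf x-\mathbf z|^2}$. For $s,t\in\{0,1\}$, let $\mu$ put mass $ce^{\gamma|\mathbf x_{st}|^2}$ at $\mathbf x_{st}=(s,(s+t)/2)$. Choose $c$ so that $Q=(K\mu)\mu$ has mass one. Then $\mu=uQ$.

Let $\alpha$ be a small non-constant function of $t$ with $Q$-mean zero. The sums over $s$ cancel in the ratio
$$f(\mathbf x):=\frac{K(\alpha\mu)(\mathbf x)}{K\mu(\mathbf x)}=\frac{\alpha(0)+\alpha(1)e^{\gamma x^2}}{1+e^{\gamma x^2}},$$
where $x^2$ is the second coordinate. Define $\eta$ on the four points by $2\eta-1=f+\alpha/C$. Then (1) holds with $b=0$, so $f$ is the SVM solution. It ignores $X^1$. Yet $\eta(0,\frac12)\ne\eta(1,\frac12)$, so $X^1$ is relevant.

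Combining Theorems 3 and 4 gives a selection algorithm.

**Corollary 1.** *Let $p=2$, $\gamma N\le\Gamma$, and $\hat R_m=\{i:|w_m^i|>\tau_m\}$.*

*(a) For all $P$, $\boldsymbol\xi$ and $m$, we have $\hat R_m\subseteq R(P)$ with probability at least $1-\delta$.*

*(b) Take $\delta=1/(m+1)^2$. For every $P$ and almost every $\boldsymbol\xi$, almost surely $\hat R_m=R(P)$ for all large $m$.*

*(c) Fix $C$ and a distribution $P_0$ with $N_0$ variables, all relevant. For almost every $\boldsymbol\xi_0\in[0,1]^{N_0}$ there are constants $c$ and $q$ with the following property. Let $P$ arise from $P_0$ by adjoining $N-N_0$ irrelevant variables with any joint law. Take $\gamma=1/N$, $\Gamma=1$ and $\boldsymbol\xi^{R(P)}=\boldsymbol\xi_0$. Then $\hat R_m=R(P)$ with probability at least $1-\delta$ whenever*
$$m\ge cN^q\log(2N/\delta).$$

The constants in (c) depend on $P_0$, $C$ and $\boldsymbol\xi_0$. The algorithm is not told which variables are relevant, how many there are, or the order of their interactions.

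## 5. Relevancy, Markov Blankets, and Stable Feature Selection

A variable is *strongly relevant* if it is dependent on $Y$ given all the other inputs. In faithful distributions these variables form the Markov Blanket (Tsamardinos & Aliferis, 2003). The balanced SVM keeps the other relevant variables as well, a behavior that Hardin et al. (2004) counted against the linear SVM. We now show that no stable method can always avoid it.

A *selector* assigns a set of variables $S(P)$ to each distribution $P$.

- It is *safe* if $S(P)$ always contains the strongly relevant variables.
- It is *stable* if $P_n\to P$ weakly and $i\in S(P)$ imply $i\in S(P_n)$ for all large $n$.

Any rule that keeps a variable when a weakly continuous score exceeds a threshold is stable. So is $U(f)$ for a soft-margin SVM with a fixed continuous kernel, by Lemma 1(c).

A *recoding* of $P$ applies a strictly increasing continuous map $[0,1]\to[0,1]$ to each input. It preserves all conditional independences, and therefore faithfulness and the Markov Blanket.

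**Theorem 5.** *The selector $R$ is safe, stable and invariant under recoding. Conversely, let $S$ be safe and stable. For every $P$ and every $i\in R(P)$ there is a recoding $P'$ of $P$ with $i\in S(P')$. Thus $R$ is the smallest safe, stable selector that is invariant under recoding.*

Under a positivity condition, the strongly relevant variables can still be read from the same machine by letting $C$ grow. The next statement is a standard consequence of universality, applied to a score like the permutation importance of Breiman (2001).

**Proposition 1.** *Let $p=2$, and let $\bar f_C$ be the balanced decision function clipped to $[-1,1]$. Let $\mathbf X_{(i)}$ be $\mathbf X$ with $X^i$ replaced by an independent copy, and suppose its law is absolutely continuous with respect to $Q$. Then*
$$\lim_{C\to\infty}E\big(\bar f_C(\mathbf X)-\bar f_C(\mathbf X_{(i)})\big)^2$$
*exists, and is positive if and only if $X^i$ is strongly relevant.*

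For a faithful distribution that meets this condition for every $i$, the balanced SVM therefore separates the three classes of Kohavi and John. Irrelevant variables are unused at every $C$. Weakly relevant variables are used at every $C$, but their score tends to zero. Strongly relevant variables are used at every $C$, and their score has a positive limit.

## 6. Conclusions and Open Problems

With a fixed continuous kernel, a sample limit SVM either uses noise on some distribution or misses exclusive OR. The balanced SVM, with a feasible hard margin or with $p>1$, uses exactly the relevant variables of every distribution on the cube. Theorem 5 gives an independent reason for adopting this notion of relevancy.

The results have three limits. First, use of a variable is judged on all of $\Omega$, so when $Q$ lacks full support, a relevant variable may affect $f$ only off that support. Second, a non-zero weight may be very small, and we do not bound the exponent $q$ in Corollary 1(c). Third, our finite sample results cover only $p=2$.

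It would be useful to bound $q$ in terms of a Bayesian Network for $P_0$, and to classify the base kernels for which Theorem 4 holds. We have not evaluated the method empirically.

## References

Ancona, N., & Stramaglia, S. (2006). An invariance property of predictors in kernel-induced hypothesis spaces. *Neural Computation, 18*. Preprint arXiv:cond-mat/0502511.

Breiman, L. (2001). Random forests. *Machine Learning, 45*, 5–32.

Dasgupta, S., Goldberg, Y., & Kosorok, M. R. (2019). Feature elimination in kernel machines in moderately high dimensions. *Annals of Statistics, 47*, 497–526.

Franklin, J., & Lorenz, J. (1989). On the scaling of multidimensional matrices. *Linear Algebra and its Applications, 114/115*, 717–735.

Geiger, D., & Heckerman, D. (1993). Dependence and relevance: A probabilistic view. arXiv:1611.02126.

Guyon, I., Weston, J., Barnhill, S., & Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Machine Learning, 46*, 389–422.

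Hardin, D., Tsamardinos, I., & Aliferis, C. F. (2004). A theoretical characterization of linear SVM-based feature selection. *ICML*.

Knopp, P., & Sinkhorn, R. (1968). A note concerning simultaneous integral equations. *Canadian Journal of Mathematics, 20*, 855–861.

Kohavi, R., & John, G. H. (1997). Wrappers for feature subset selection. *Artificial Intelligence, 97*, 273–324.

Landa, B., Coifman, R. R., & Kluger, Y. (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science, 3*.

Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B., & Tamanini, L. (2024). The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

Luise, G., Salzo, S., Pontil, M., & Ciliberto, C. (2019). Sinkhorn barycenters with free support via Frank-Wolfe algorithm. *NeurIPS*.

Nilsson, R., Peña, J. M., Björkegren, J., & Tegnér, J. (2007). Consistent feature selection for pattern recognition in polynomial time. *Journal of Machine Learning Research, 8*, 589–612.

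Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability, 22*, 1679–1706.

Rasmussen, C. E., & Williams, C. K. I. (2006). *Gaussian processes for machine learning*. MIT Press.

Rosasco, L., Villa, S., Mosci, S., Santoro, M., & Verri, A. (2013). Nonparametric sparsity and regularization. *Journal of Machine Learning Research, 14*, 1665–1714.

Ruan, F., Liu, K., & Jordan, M. I. (2025). A compositional kernel model for feature learning. arXiv:2509.14158.

Shpilka, A., & Volkovich, I. (2010). On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*.

Statnikov, A., Hardin, D., & Aliferis, C. F. (2006). Using SVM weight-based methods to identify causally relevant and non-causally relevant variables. *NIPS Workshop on Causality and Feature Selection*.

Steinwart, I., & Christmann, A. (2008). *Support vector machines*. Springer.

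Tsamardinos, I., & Aliferis, C. F. (2003). Towards principled feature selection: Relevancy, filters and wrappers. *AI & Statistics*.

Wahba, G. (1990). *Spline models for observational data*. SIAM.

## A. Proofs

A kernel on an empty set of variables is taken to be the constant 1.

**Proof of Lemma 1.** Let $F$ be the objective of L.2. We have $F(0,0)=C$, and clipping $b$ to $|b|\le1+\|h\|_\infty$ does not increase $F$. So it suffices to minimize over the weakly compact set
$$D=\big\{(h,b):\|h\|^2\le C,\ |b|\le1+\sqrt{C\max G}\big\}.$$
Since $F$ is convex and continuous, a minimizer $(h,b)$ exists. Convexity of the loss term gives
$$F(h',b')\ge F(h,b)+\|h'-h\|^2\quad\text{for all }(h',b'),$$
so $h$ is unique. The functions $h'+b'$ with $(h',b')\in D$ are uniformly bounded and equicontinuous. Hence $P_n\to P$ implies $\|h_n-h\|^2\le2\sup_D|F_n-F|\to0$, which is (c).

The loss term is a continuous convex function of $f\in C(\Omega)$. By the chain rule for subdifferentials, $(h,b)$ is optimal if and only if this term has a subgradient $-2\lambda\in C(\Omega)^*$ at $f$ with $h=G\lambda$ and $\lambda(\Omega)=0$. For $p>1$ the only subgradient is $-Cp\rho Q$, which gives (b). These soft-margin arguments also apply when only one class is present.

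For L.1, let $\Omega_\pm$ be the supports of the two classes. By continuity, the constraints hold everywhere on them. Let $Z\subset H_G$ consist of all $G(\lambda_+-\lambda_-)$, with $\lambda_\pm$ probability measures on $\Omega_\pm$. This set is compact and convex. Let $z$ be its element of least norm.

Any feasible $h$ has $\langle h,z\rangle\ge2$. So $z\ne0$ and $\|h\|\ge2/\|z\|$, with equality only for $h=2z/\|z\|^2$. Since $\langle z,z'\rangle\ge\|z\|^2$ for all $z'\in Z$, this $h$ satisfies $\min_{\Omega_+}h-\max_{\Omega_-}h\ge2$. It is therefore feasible with a suitable offset. □

**Proof of Lemma 2.** For $\varphi\in C(\Omega)$ put $\Phi\varphi=-\log K(e^\varphi Q)$. We seek a fixed point $\varphi=\log u$. For $\psi\in C(\Omega)$,
$$\Phi(\varphi+\psi)(\mathbf x)-\Phi\varphi(\mathbf x)=-\int_0^1\!\!\int\psi\,d\pi_{t,\mathbf x}\,dt,$$
where $\pi_{t,\mathbf x}$ is the probability measure proportional to $K(\mathbf x,\cdot)e^{\varphi+t\psi}Q$. So the left side lies between $-\max\psi$ and $-\min\psi$. Each $\pi_{t,\mathbf x}$ dominates $\kappa$ times a probability measure that does not depend on $\mathbf x$. Hence the left side has oscillation (maximum minus minimum) at most $(1-\kappa)\operatorname{osc}\psi$.

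Thus $\Phi$ is a contraction on $C(\Omega)$ modulo constants. Since $\Phi(\varphi+c)=\Phi\varphi-c$, its unique fixed class contains exactly one fixed point.

With $s=\int u\,dQ$, the equation for $u$ gives $1/s\le u\le1/(\kappa s)$. Integrating gives $1\le s^2\le1/\kappa$, and the bounds on $u$ follow.

Finally, let $\Phi'$ be the map for $Q'$. Put $\varphi=\log u$, $\psi=\log u'-\log u$ and $\epsilon=\|\Phi'\varphi-\Phi\varphi\|_\infty$. Then
$$\psi=[\Phi'(\varphi+\psi)-\Phi'\varphi]+[\Phi'\varphi-\Phi\varphi].$$
The two estimates above give $\operatorname{osc}\psi\le2\epsilon/\kappa$ and $|\max\psi+\min\psi|\le\epsilon$. So $\|\psi\|_\infty\le\epsilon/\kappa+\epsilon/2$, which implies (3). □

**Proof of Theorem 1.** Fix $i$, and write points as $(a,\mathbf z)$, where $a$ is coordinate $i$. Let $\phi(\mathbf x)=G(\cdot,\mathbf x)$. For $a\ne a'$ and any $\mathbf z,\mathbf z'$, put
$$v=\phi(a,\mathbf z)-\phi(a',\mathbf z),\qquad v'=\phi(a,\mathbf z')-\phi(a',\mathbf z').$$
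We claim that
$$\langle v,v-v'\rangle=0.\tag{7}$$
We may assume $v\ne0$. Define $P_\epsilon$ as follows. The two labels are equally likely, and $X^i$ equals $a$ or $a'$ according as $Y=1$ or $Y=-1$. Independently, the other coordinates equal $\mathbf z'$ with probability $\epsilon$ and $\mathbf z$ otherwise. Then $R(P_\epsilon)=\{i\}$.

The solution $h_0$ at $\epsilon=0$ is a multiple of $v$. Indeed, projecting $h$ onto the span of $v$ shifts its values at the two data points equally, and the offset can absorb the shift.

Also $h_0\ne0$. This is clear for the hard margin. For the soft margin, $h=0$ costs at least $C$ by Jensen's inequality. On the other hand, $h=tv$ with a centered offset costs $t^2\|v\|^2+C[1-t\|v\|^2/2]_+^p$, which is less than $C$ for small $t>0$.

Under (b), $h_0$ uses only variable $i$, so $\langle h_0,v-v'\rangle=0$. Under (a), $\langle h_\epsilon,v-v'\rangle=0$ for $0<\epsilon<1$, and Lemma 1(c) extends this to $\epsilon=0$. This proves (7).

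Exchanging $\mathbf z$ and $\mathbf z'$ gives $\langle v',v'-v\rangle=0$. Adding the two identities gives $v=v'$. So for every $h\in H_G$, the increment $h(a,\mathbf z)-h(a',\mathbf z)$ does not depend on $\mathbf z$. Changing one coordinate at a time shows that $h$ is additive.

For exclusive OR, every additive $f$ has $E(Yf(\mathbf X))=0$. Hence L.1 is infeasible. By Jensen's inequality the loss term in L.2 is at least $C$, so $h=0$. □

**Proof of Theorem 2.** Let $R=R(P)$ and $I=R^c$, so that $Q=Q_R\otimes Q_I$. Since $K$ is a product kernel, the product of the scaling functions of $Q_R$ and $Q_I$ solves the equation for $u$. By uniqueness it equals $u$. Thus $K_Q$ is the product of the balanced kernels $K_{Q_R}$ and $K_{Q_I}$, and its Hilbert space is the tensor product $H_R\otimes H_I$ of theirs.

The constant function $1=\int K_{Q_I}(\cdot,\mathbf z)\,dQ_I(\mathbf z)$ lies in $H_I$. It satisfies $\langle g,1\rangle=\int g\,dQ_I$ for all $g\in H_I$, and so has norm one. It follows that
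$$h\mapsto\bar h,\qquad\bar h(\mathbf x)=\int h(\mathbf x^R,\mathbf z)\,dQ_I(\mathbf z),$$
is the orthogonal projection onto $H_R\otimes1$.

Since $I$ is irrelevant, $\bar h(\mathbf X)=E(h(\mathbf X)\mid\mathbf X^R,Y)$. So replacing $h$ by $\bar h$ preserves the hard-margin constraint. By Jensen's inequality it does not increase the soft-margin loss, as in the linear argument of Hardin et al. (2004). It strictly decreases the norm unless $h=\bar h$.

The solution therefore lies in $H_R\otimes1$. This space is isometric to $H_R$, and the problem restricted to it is the balanced SVM for $(\mathbf X^R,Y)$. □

**Proof of Theorem 3.** Put $\epsilon=\sqrt{\log(2N/\delta)/m}$. Constants in $O(\cdot)$ depend only on $C$ and $\Gamma$. A subscript $m$ denotes the empirical version of an object. Note that $\kappa\ge e^{-2\Gamma}$ and that $|\partial_iK|\le3\gamma$ on $\Omega\times\Omega$.

Let $\ell(y,t)=y[1-yt]_+$, which is non-increasing and 1-Lipschitz in $t$. Put $r=\ell(Y,f(\mathbf X))$ and $r_m=\ell(Y,f_m(\mathbf X))$. By (1),
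$$h=C\,E[rK_Q(\cdot,\mathbf X)],\quad Er=0,\qquad h_m=C\,E_m[r_mK_{Q_m}(\cdot,\mathbf X)],\quad E_mr_m=0.$$
We take both minimizers in the corresponding sets $D$ from the proof of Lemma 1. Both kernels are bounded by $\kappa^{-2}$, so $r$ and $r_m$ are uniformly $O(1)$.

*Concentration.* The mean of $m$ independent centered Hilbert space vectors of norm at most $c$ has norm at least $t$ with probability at most $2e^{-mt^2/(2c^2)}$ (Pinelis, 1994). We apply this in $\mathbf R$ and in $H_K$, whose norm dominates the supremum norm. By a union bound over $2N+3$ events, the following hold with probability at least $1-\delta$, for both $\theta=u(\mathbf X)$ and $\theta=u(\mathbf X)r$ and for all $i$:
$$|E_mr|=O(\epsilon),\qquad\big\|(E_m-E)[\theta K(\cdot,\mathbf X)]\big\|_\infty=O(\epsilon),\qquad\big|(E_m-E)[\theta\,\partial_iK(\boldsymbol\xi,\mathbf X)]\big|=O(\gamma\epsilon).\tag{8}$$
We work on this event. Lemma 2 then gives $\|u_m-u\|_\infty=O(\epsilon)$.

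*Residuals.* By the intermediate value theorem there is $b'$ such that $r'=\ell(Y,h(\mathbf X)+b')$ has $E_mr'=0$. By monotonicity $r'-r$ has constant sign, so $E_m|r'-r|=|E_mr|=O(\epsilon)$. With (8) and the bound on $u_m-u$, this gives
$$h=C\,E_m[r'K_{Q_m}(\cdot,\mathbf X)]+e,\qquad\|e\|_\infty=O(\epsilon).$$

Let $d=r_m-r'$. Then $E_md=0$ and $h_m-h=C\,E_m[dK_{Q_m}(\cdot,\mathbf X)]-e$. Since $\ell$ is non-increasing and 1-Lipschitz,
$$d^2\le-d\,\big(h_m(\mathbf X)-h(\mathbf X)+b_m-b'\big).$$
Average this over the sample. The offsets drop out, and the kernel term is non-positive because $K_{Q_m}$ is positive semidefinite. Hence
$$E_md^2\le E_m[d\,e(\mathbf X)]\le\|e\|_\infty(E_md^2)^{1/2}.$$
It follows that $E_m|r_m-r|=O(\epsilon)$.

*Weights.* Write $h=Ca/z$, where
$$a=E[r\,u(\mathbf X)K(\cdot,\mathbf X)],\qquad z=E[u(\mathbf X)K(\cdot,\mathbf X)]=1/u,\tag{9}$$
and likewise $h_m=Ca_m/z_m$. At $\boldsymbol\xi$, the four functions $a,z,a_m,z_m$ are $O(1)$, their partial derivatives are $O(\gamma)$, and $z,z_m\ge\kappa$. By (8) and the bounds on $u_m-u$ and $r_m-r$, the differences $a_m-a$ and $z_m-z$ are $O(\epsilon)$ at $\boldsymbol\xi$, and their partial derivatives there are $O(\gamma\epsilon)$. The quotient rule gives (6). The last claim follows from Theorem 2. □

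**Proof of Lemma 3.** Let $\sigma$ be a finite signed measure on $[0,1]^2$ that annihilates $k_x(s)k_x(t)$ for all $x\in[0,1]$. By the Hahn–Banach theorem, it suffices to show that $\sigma$ annihilates all symmetric continuous functions.

Put $c=(s+t)/2$ and $d=(s-t)/2$. Then
$$k_x(s)k_x(t)=e^{-2\gamma(x^2+1)}\,e^{-\gamma(s^2+t^2)}\exp\big(4\gamma xc+2\gamma\cos d\,\cos(x-c)\big).$$
With $\sigma'=e^{-\gamma(s^2+t^2)}\sigma$, we obtain
$$\int\exp\big(4\gamma xc+2\gamma\cos d\,\cos(x-c)\big)\,d\sigma'=0.$$
The left side is an entire function of $x$, so the identity holds for all real $x$.

Replacing $x$ by $x+2\pi n$ multiplies the integrand by $(e^{8\pi\gamma c})^n$. Polynomials in $e^{8\pi\gamma c}$ are dense among continuous functions of $c\in[0,1]$. Hence
$$\int\chi(c)\exp\big(2\gamma\cos d\,\cos(x-c)\big)\,d\sigma'=0\qquad\text{for all }\chi\in C[0,1],\ x\in\mathbf R.\tag{10}$$

Fix $\theta\in\mathbf R$. Take a continuous partition of unity $\{\chi_l\}$ on $[0,1]$, with $\chi_l$ supported within distance $\epsilon$ of a point $c_l$. Apply (10) to $\chi\chi_l$ with $x=c_l+\theta$, sum over $l$, and let $\epsilon\to0$. By uniform continuity,
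$$\int\chi(c)\exp(2\gamma\cos\theta\,\cos d)\,d\sigma'=0.$$
So the entire function $\zeta\mapsto\int\chi(c)e^{\zeta\cos d}\,d\sigma'$ vanishes on an interval. Its derivatives at zero give $\int\chi(c)\cos^n\!d\;d\sigma'=0$ for all $n\ge0$.

Since $|d|\le1/2$, the pair $(c,\cos d)$ separates the points of the triangle $0\le t\le s\le1$. By the Stone–Weierstrass theorem, the functions $\chi(c)\cos^nd$ span a dense subspace of the symmetric continuous functions. Thus $\sigma'$, and hence $\sigma$, annihilates all of them.

For the last claim, approximate $g(s)g(t)$ and fix a value of $t$ with $g(t)\ne0$. □

**Proof of Lemma 4.** If $\nu=0$, then $V$ is empty and the claim is trivial. Assume $\nu\ne0$. Recall that a finite signed measure on $\Omega$ is determined by the integrals of products of continuous functions of single coordinates.

Fix a list $g^\circ$ of continuous functions. Choose finite-dimensional spaces $L_j\subset C[0,1]$ containing $1$ and $g_j^\circ$. Take them large enough that $A$, and $\Delta_i$ for each $i\in V$, do not vanish identically on them. After choosing bases, $A$ and $M$ are non-zero real polynomials in $N$ blocks of coordinates, homogeneous of degree one in each block.

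Write $A=A_0W$ and $M=M_0W$, with $A_0$ and $M_0$ coprime. A factor of a non-zero polynomial that is homogeneous in a block is itself homogeneous in that block, as one sees by comparing terms of highest and lowest degree. So each block $j$ falls under one of two cases.

*Case 1: $W$ has degree one in block $j$, and $A_0,M_0$ do not involve it.* Then $\Delta_j$ vanishes on the chosen spaces. By the choice of those spaces, $j\in J$.

*Case 2: $A_0,M_0$ have degree one in block $j$, and $W$ does not involve it.* If $\Delta_j$ vanished, we would have the polynomial identity
$$A_0(g)M_0(g')=A_0(g')M_0(g)$$
in the coordinates of $g$ and $g_j'$. By coprimality, $M_0(g)$ would divide $M_0(g')$. This is impossible, since $M_0(g)$ involves the coordinates of $g_j$ and the non-zero polynomial $M_0(g')$ does not. Hence $j\in V$.

So $W$ involves only the blocks in $J$, while $A_0$ and $M_0$ involve only those in $V$. Also $M(1)=\mu(\Omega)>0$. Therefore
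$$M(g^\circ)=M(g_V^\circ,1)\,\frac{M(1,g_J^\circ)}{M(1)},\qquad A(g^\circ)=A(g_V^\circ,1)\,\frac{M(1,g_J^\circ)}{M(1)}.$$
Since $g^\circ$ was arbitrary, the lemma holds with $\pi$ the normalized marginal of $\mu$ on $J$. □

**Proof of Theorem 4.** Apply Lemma 4 to the measures $\mu$ and $\nu$ in (4). We first show that $U(f)=V$. By (4),
$$f(\mathbf x)=\frac{A(k_{x^1},\dots,k_{x^N})}{M(k_{x^1},\dots,k_{x^N})}.$$
So $i\notin U(f)$ if and only if $\Delta_i$ vanishes whenever all its arguments have the form $k_x$ with $x\in[0,1]$. This certainly holds if $i\in J$.

Conversely, suppose it holds. For $j\ne i$, with the other arguments fixed, $\Delta_i$ has the form $\int g_j(s)g_j(t)\,d\sigma(s,t)$ for a finite signed measure $\sigma$. By Lemma 3, if it vanishes for all $g_j=k_x$, then it vanishes for all continuous $g_j$. Apply this to each $j\ne i$ in turn. Then use linearity, and the density of the span of the $k_x$, for $g_i$ and $g_i'$. This shows $i\in J$, and so $U(f)=V$.

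Now $\mu=\mu_V\otimes\pi$. Since $K$ is a product kernel, $K\mu$ is a function of $\mathbf x^V$ times a function of $\mathbf x^J$. Hence $Q=(K\mu)\mu$ is a product measure:
$$\mathbf X^V\text{ and }\mathbf X^J\text{ are independent}.\tag{11}$$
This holds for the hard margin and for every $p\ge1$. Together with Theorem 2, it proves (b).

For (a), we show that $\eta$ is almost surely a function of $\mathbf X^V$. With a hard margin this is immediate, because $Y=\operatorname{sgn}f(\mathbf X)$ almost surely.

With a soft margin and $p>1$, equations (1) and (4) give $\nu=(b+\frac{Cp}{2}\rho)\mu$. In particular $\nu_V$ is absolutely continuous with respect to $\mu_V$. Since $\nu=\nu_V\otimes\pi$, the density $d\nu/d\mu$ equals $d\nu_V/d\mu_V$. The measures $\mu$ and $Q$ are equivalent, so $\rho$ is almost surely a function of $\mathbf X^V$. Solving for $\eta$ in (1) gives
$$\eta=\frac{\rho+[1+f]_+^{p-1}}{[1-f]_+^{p-1}+[1+f]_+^{p-1}}.$$
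The denominator is positive and $f$ uses only $V$, so $\eta$ is also almost surely a function of $\mathbf X^V$.

With (11), this shows that $\mathbf X^J$ is independent of $(\mathbf X^V,Y)$. So $J$ is irrelevant and $R(P)\subseteq U(f)$. Theorem 2 gives the reverse inclusion, and (5) gives the statement about weights. □

**Proof of Corollary 1.** On the event (6), $\hat R_m$ contains no irrelevant variable and contains every $i$ with $|\omega^i|>2\tau_m$. This gives (a). With Theorem 4 and the Borel–Cantelli lemma, it gives (b).

For (c), Theorem 2 shows that the weights of the relevant variables equal the weights $\omega_0^i(\gamma)$ computed from $P_0$ at $\boldsymbol\xi_0$. From now on all objects refer to $P_0$. We show that $\omega_0^i$ extends analytically to a neighborhood of $\gamma=0$.

The map $(\gamma,\varphi)\mapsto\varphi+\log K(e^\varphi Q)$ is analytic near the origin of $\mathbf R\times C(\Omega)$ and vanishes there. Its derivative in $\varphi$ at the origin is $\mathrm{Id}+E$, where $E$ is integration against $Q$. This operator is invertible. By the analytic implicit function theorem and the uniqueness in Lemma 2, $u$ extends analytically in $\gamma$ to a neighborhood of zero.

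Hence the operators $T_\gamma g=K_Q(gQ)$, from bounded measurable functions to $C(\Omega)$, are analytic in $\gamma$, with $T_0=E$. Put $\bar y=2\eta-1$ and
$$f_\gamma=(\mathrm{Id}+CT_\gamma)^{-1}(EY+CT_\gamma\bar y).$$
This is analytic near zero and equals the constant $EY\in(-1,1)$ at $\gamma=0$. So $|f_\gamma|<1$ for small $\gamma$.

We have $f_\gamma=EY+CT_\gamma(\bar y-f_\gamma)$. Since $T_\gamma$ preserves $Q$-integrals, integrating gives $\int f_\gamma\,dQ=EY$. Thus for small $\gamma>0$, condition (1) holds with $\rho=\bar y-f_\gamma$ and $b=EY$, and $f_\gamma$ is the SVM solution. By (9), $\omega_0^i(\gamma)$ is the $i$th partial derivative of $C\,K(u\rho Q)/K(uQ)$ at $\boldsymbol\xi_0$. The derivative falls only on $K$, so this is analytic in $\gamma$ near zero.

By Theorem 4, for almost every $\boldsymbol\xi_0$ we have $\omega_0^i(1/N)\ne0$ for all $i$ and all integers $N\ge1$. So each $\omega_0^i$ vanishes to finite order at zero. It follows that there are $c'>0$ and $q'$ with $|\omega_0^i(1/N)|\ge c'N^{-q'}$ for all $i$ and $N$. This exceeds $2\tau_m$ once
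$$m>(2B/c')^2N^{2q'-2}\log(2N/\delta).\qquad\square$$

**Proof of Theorem 5.** The selector $R$ is safe because $\eta$ is almost surely a function of $\mathbf X^{R(P)}$. It is invariant because recoding preserves independence. For stability, suppose $P_n\to P$ and $i\notin R(P_n)$ for infinitely many $n$. Along a subsequence, a single set $I\ni i$ is irrelevant. Independence passes to weak limits, so $i\notin R(P)$.

Now let $i\in R(P)$, and apply Lemma 4 with $\mu=Q$ and $\nu=\eta Q$. The resulting set $J$ is irrelevant, so $\Delta_i$ is non-zero for some continuous arguments.

We claim that $\Delta_i$ is also non-zero for some arguments in which each $g_j$, $j\ne i$, is the indicator of an interval $(s_j,t_j]$ intersected with $[0,1]$. Suppose not, and let $e_t$ be the indicator of $[0,t]$. A quadratic form that vanishes at every $e_t$ and every $e_t-e_s$ vanishes on their span, by polarization. The uniform closure of that span contains $C[0,1]$. Applying this to each $j\ne i$ in turn shows that $\Delta_i$ vanishes for all continuous arguments, a contradiction.

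Let $\mathcal B$ be the event that $s_j<X^j\le t_j$ for all $j\ne i$. Since $\Delta_i\ne0$, this event has positive probability, and $X^i$ and $Y$ are dependent given $\mathcal B$. For strictly positive binary distributions, this step is due to Geiger and Heckerman (1993).

Let $P_\infty$ be the distribution obtained by replacing each $X^j$, $j\ne i$, with
$$\tfrac12\big(1\{X^j>s_j\}+1\{X^j>t_j\}\big).$$
Then $\mathcal B$ is the event that all the new variables equal $1/2$. So $X^i$ is strongly relevant under $P_\infty$, and $i\in S(P_\infty)$ by safety.

Each of these step maps is a pointwise limit of strictly increasing continuous maps of $[0,1]$ into itself. To see this, replace each jump by a ramp of width $1/n$ to its right, and take a convex combination with the identity, giving the identity weight $1/n$. The resulting recodings $P_n$ converge weakly to $P_\infty$. By stability, $i\in S(P_n)$ for large $n$. □

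**Proof of Proposition 1.** Let $\bar y=2\eta-1$ and $L(g)=E[1-Yg(\mathbf X)]_+^2$. Clipping to $[-1,1]$ does not increase $L$. Moreover,
$$L(g)\le E(Y-\bar y)^2+E(g-\bar y)^2,$$
with equality if $|g|\le1$. For any $g\in H_{K_Q}$, optimality gives $L(\bar f_C)\le L(g)+\|g\|^2/C$. Hence
$$E(\bar f_C-\bar y)^2\le E(g-\bar y)^2+\|g\|^2/C.$$

By Lemma 3 and the positivity of $u$, the space $H_{K_Q}$ is dense in $C(\Omega)$, and therefore in $L^2(Q)$. So $\bar f_C\to\bar y$ in $Q$-probability. By absolute continuity, the same holds under the law of $\mathbf X_{(i)}$. Bounded convergence shows that the limit in the proposition equals
$$4E\big(\eta(\mathbf X)-\eta(\mathbf X_{(i)})\big)^2.$$

If this is zero, averaging over the independent copy shows that $\eta(\mathbf X)$ is almost surely a function of the inputs other than $X^i$. Conversely, if $\eta$ agrees $Q$-almost everywhere with such a function, it does so under the law of $\mathbf X_{(i)}$ too, and the limit is zero. Since $Y$ is binary, this condition says exactly that $X^i$ is not strongly relevant. □
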